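\documentclass{amsart}
\usepackage{amsmath,amssymb,float,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb K}
\newcommand{\J}{\mathbb J}
\newcommand{\W}{\mathbb W}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[An anchored NAL method for SCP]{An Anchored Newton Augmented Lagrangian
Method for Symmetric Cone Programming with $\cO(\epsilon^{-1/3})$ Complexity}
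\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49M15, 90C22, 90C25, 90C60}
\keywords{symmetric cone, augmented Lagrangian method, Newton method, Halpern
iteration, complexity bound}

\begin{abstract}
Zhang, Diao, Liu, and Dai proved that their Newton augmented Lagrangian (NAL)
method reduces the barrier parameter of a symmetric cone program to $\epsilon$ in
$\cO(1/\epsilon)$ Newton steps. A later smoothing Newton method attains the
interior-point bound $\cO(\sqrt\nu\ln(1/\epsilon))$, where $\nu$ is the rank of the
cone. We give an anchored NAL method that returns a strictly feasible, well-centered
primal-dual pair with barrier parameter $\epsilon$ after solving
$\cO\bigl(1+\sqrt\nu\ln(1+(R^2/\epsilon)^{1/3}/\sqrt\nu)\bigr)$ linear systems. Here
$R$ is the distance from the starting point to the $\epsilon$-center, and it need not
be known. The bound is at most $\cO(1+(R^2/\epsilon)^{1/3})$, with an absolute
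constant. It retains the interior-point order at high accuracy, and it is
$o(\sqrt\nu)$ when $R^2/\epsilon=o(\nu^{3/2})$. For $R^2/\epsilon\le\nu^{3/2}$ it is
optimal, up to a constant factor, among methods built from spectral operations and
Schur complement solves. We also improve the bound for the unmodified NAL method to
$\cO(\epsilon^{-1/2}\ln(1/\epsilon))$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In symmetric cone programming (SCP), a linear function is minimized over an affine
section of the cone of squares $\K$ of a Euclidean Jordan algebra $(\J,\circ)$. We
write the problem and its dual as
\begin{equation}\label{eq:scp}
\begin{aligned}
(\mathrm P)\quad&\min\{\ip cx\mid \A x=b,\ x\in\K\},\\
(\mathrm D)\quad&\max\{\ip b\lambda\mid \A^*\lambda+s=c,\ s\in\K\}.
\end{aligned}
\end{equation}
Linear programming (LP), second-order cone programming, and semidefinite programming
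(SDP) all have this form. As in \cite{NAL}, our standing assumptions are that the
linear map $\A:\J\to\R^m$ is onto and that both problems are strictly feasible. Let
$\nu$ be the rank of $\J$ and $e$ its identity. For every $\epsilon>0$ the system
\begin{equation}\label{eq:center}
\A x=b,\qquad \A^*\lambda+s=c,\qquad s\in\interior(\K),\qquad x=\epsilon s^{-1}
\end{equation}
has exactly one solution $(x_\epsilon,\lambda_\epsilon,s_\epsilon)$, called the
$\epsilon$-center. Its duality gap is $\nu\epsilon$, and it stays bounded as
$\epsilon\downarrow0$. We study the number of iterations needed to approximate it.
An iteration consists of one solve with an $m\times m$ Schur complement matrix (SCM)
and a bounded number of spectral operations, in exact arithmetic.

Short-step interior-point methods (IPMs) need $\cO(\sqrt\nu\ln(1/\epsilon))$
iterations from a well-centered point \cite{NN}. For feasible sets of low dimension
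the factor $\sqrt\nu$ can be reduced by changing the barrier; see \cite{LS} for LP
and \cite{SZ} for SDP.

The augmented Lagrangian method (ALM) offers another route. Zhang, Diao, Liu, and Dai
\cite{NAL} put the barrier into the augmented Lagrangian of $(\mathrm D)$, eliminated
the slack in closed form, and applied Newton's method to the resulting
self-concordant function. Their main theorem \cite[Theorem~5.8]{NAL} states that this
Newton augmented Lagrangian (NAL) method attains accuracy $\epsilon$ in
$\cO(1/\epsilon)$ iterations. Accuracy there means that the barrier parameter is at
most $\epsilon$, and the constant involves Euclidean bounds on the central path and
the iterates. The same authors later obtained the bound
$\cO(\sqrt\nu\ln(1/\epsilon))$ for a smoothing Newton method based on a closely
related function \cite{PFSNM}. This is the best result we know for methods of this
family. Related methods add proximal terms to barrier problems. They include the
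$\cO(\nu^4\ln(1/\epsilon))$ method of Pougkakiotis and Gondzio for SDP \cite{PG},
Laude's path-following ALM \cite{Laude}, and the regularized central path of
\cite{CSO}.

Rates with a cube root are known in other settings. They arise for approximate
maximum flow \cite{CKMST} and for $\ell_\infty$ regression, where they follow from
acceleration with a ball oracle \cite{Ball}. For smooth monotone problems, $p$th-order
methods of Halpern type have recently reached the exponent $2/(3p-1)$ in the inverse
residual \cite{JY,ZCP}. The latter bounds involve Lipschitz constants of derivatives,
which in our setting deteriorate as the barrier parameter decreases, and for $p>2$
their steps are nonlinear problems.

For \eqref{eq:scp}, the bound of \cite{NAL} grows quickly with the accuracy, while
that of \cite{PFSNM} carries the factor $\sqrt\nu$ even at moderate accuracy. Our
contributions address both points.
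\begin{itemize}
\item \emph{Algorithm.} We propose an anchored NAL method that uses the function of
\cite{NAL}. It first takes steps with the fixed matrix $\A\A^*$. It then fixes a
proximal center, which we call the anchor, and decreases the penalty and barrier
parameters together, with one Newton step per update. The starting point need not lie
in the cone, and the output satisfies all constraints of \eqref{eq:scp} exactly.

\item \emph{Complexity.} Let $R$ be the distance from the starting point to the
$\epsilon$-center. Theorem~\ref{thm:main} bounds the number of iterations by an
absolute constant times
\begin{equation}\label{eq:bound}
1+\sqrt\nu\,\ln\Bigl(1+\frac{(R^2/\epsilon)^{1/3}}{\sqrt\nu}\Bigr)
\ \le\ 1+\Bigl(\frac{R^2}{\epsilon}\Bigr)^{1/3}.
\end{equation}
This lowers the exponent of \cite{NAL} from $1$ to $1/3$ under a stronger accuracy
requirement. For a fixed problem and $\epsilon\downarrow0$, the left side has the same
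order as the bound of \cite{PFSNM}. It is $o(\sqrt\nu)$ whenever
$R^2/\epsilon=o(\nu^{3/2})$. For example, if $R^2=\cO(\nu)$ and $\epsilon$ is fixed,
the count is $\cO(\nu^{1/3})$. We also show that the method of \cite{NAL}, without
any change, takes $\cO(\epsilon^{-1/2}\ln(1/\epsilon))$ iterations.

\item \emph{Sharpness.} For $R^2/\epsilon\le\nu^{3/2}$, Theorem~\ref{thm:lower} gives
a matching lower bound for a class of methods that contains ours, the NAL method, and
the usual IPMs.
\end{itemize}

Several ingredients come from earlier work. The first phase is Halpern's iteration
\cite{Halpern} for a Peaceman--Rachford operator, a combination used in \cite{HPR},
and we analyze it by the potential argument of \cite{Diak,Lieder}. The second phase
uses the subproblem of Rockafellar's proximal method of multipliers \cite{Rock}.
Splitting methods were applied to barrier problems in \cite{ABIP}, and were used in
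this form to warm start an IPM in \cite{WarmIP}. The principle that path following
costs about the square root of an initial gap appears in \cite{DN}. The point of the
present paper is the link between the two phases. After $T$ steps of the first phase,
an explicit anchor at distance $\cO(R)$ from the center makes the current point the
\emph{exact} solution of a proximal subproblem with penalty parameter $1/T$. From
there, $\cO(1+R/\sqrt{T\epsilon})$ Newton steps suffice, whatever the rank. Balancing
the two counts gives the exponent $1/3$.

Section~\ref{sec:pre} collects background. Section~\ref{sec:fun} introduces the
anchored function, Section~\ref{sec:alg} states the method and analyzes its first
phase, and Section~\ref{sec:comp} proves \eqref{eq:bound}. Section~\ref{sec:lower}
contains the lower bound, and Section~\ref{sec:conc} concludes. The unmodified NAL
method is treated in Appendix~\ref{app}.

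\textbf{Notation.} We use $\ip xy=\tr(x\circ y)$ on $\J$, the standard inner product
on $\R^m$, and the product inner product on pairs $w=(x,\lambda)$. Multiplying $\A$
and $b$ by $(\A\A^*)^{-1/2}$, we assume throughout that
\begin{equation}\label{eq:norm}
\A\A^*=I.
\end{equation}
Then $\A^*\A$ is the orthogonal projection onto the range of $\A^*$. In the original
variables, $\|\lambda\|$ is to be read as $\|\A^*\lambda\|$, and one projection costs
one solve with $\A\A^*$. We count each such solve as an iteration. Superscripts $[j]$
and $(k)$ refer to the first and second phase. We put
$w_\epsilon=(x_\epsilon,\lambda_\epsilon)$ and $R=\|w^{[0]}-w_\epsilon\|$.

\section{Preliminaries}\label{sec:pre}

We recall the facts about the barrier and about Newton's method on which the proofs
rest.

\subsection{Euclidean Jordan algebra}
Inverses, square roots, and determinants in $\J$ are defined through the spectral
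decomposition \cite{FK}. Put $\cL(x)y=x\circ y$ and $\cP(x)=2\cL(x)^2-\cL(x^2)$. The
natural barrier $\phi(s)=-\ln\det s$ on $\interior(\K)$ has $\nabla\phi(s)=-s^{-1}$
and $\nabla^2\phi(s)=\cP(s)^{-1}$. Hence, for $t>0$,
\begin{equation}\label{eq:homog}
\nabla\phi(ts)=t^{-1}\nabla\phi(s),\qquad \nabla^2\phi(s)s=-\nabla\phi(s),\qquad
\ip{\nabla\phi(s)}s=-\nu .
\end{equation}
The next elementary inequality compares points with different barrier parameters.

\begin{lemma}\label{lem:pair}
If $x=-\mu\nabla\phi(s)$ and $x'=-\mu'\nabla\phi(s')$ with $\mu,\mu'>0$, then
\[
\ip{x-x'}{s-s'}\le\nu(\sqrt\mu-\sqrt{\mu'})^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:homog}, $\ip xs=\nu\mu$ and $\nabla\phi(s/\sqrt\mu)=-x/\sqrt\mu$, and the
same holds for the primed variables. Monotonicity of $\nabla\phi$ between
$s/\sqrt\mu$ and $s'/\sqrt{\mu'}$ gives
$\ip x{s'}+\ip{x'}s\ge2\nu\sqrt{\mu\mu'}$. Now expand $\ip{x-x'}{s-s'}$.
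\end{proof}

\subsection{Self-concordance}
We call a $C^3$ function $f$ on an open convex set \emph{standard self-concordant} if
its Hessian is positive definite, it tends to $+\infty$ at the boundary of its domain,
and $|D^3f(y)[h,h,h]|\le2\|h\|_{f,y}^3$, where $\|h\|_{f,y}^2=D^2f(y)[h,h]$. The dual
norm is $\|\cdot\|_{f,y}^*$, and $\delta_f(y)=\|\nabla f(y)\|_{f,y}^*$ is the Newton
decrement. Put
\[
\omega(t)=t-\ln(1+t),\qquad \omega_*(t)=-t-\ln(1-t)=\sum_{i\ge2}t^i/i .
\]
The following estimates are standard \cite[Sections~5.1 and~5.2]{Nes}. The last one
in (ii) comes from integrating the Hessian bounds that precede it.

\begin{lemma}\label{lem:sc}
Let $f$ be standard self-concordant, let $y$ lie in its domain, and put
$t=\|y'-y\|_{f,y}$ and $\delta=\delta_f(y)$.
\begin{enumerate}
\item[(i)] If $y'$ lies in the domain, then
\begin{gather*}
f(y')\ge f(y)+\ip{\nabla f(y)}{y'-y}+\omega(t),\\
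\ip{\nabla f(y')-\nabla f(y)}{y'-y}\ge t^2/(1+t).
\end{gather*}
\item[(ii)] If $t<1$, then $y'$ lies in the domain, and
\begin{gather*}
f(y')\le f(y)+\ip{\nabla f(y)}{y'-y}+\omega_*(t),\\
(1-t)\|h\|_{f,y}\le\|h\|_{f,y'}\le(1-t)^{-1}\|h\|_{f,y}\quad\text{for all }h,\\
\|\nabla f(y')-\nabla f(y)-\nabla^2f(y)(y'-y)\|_{f,y}^*\le t^2/(1-t).
\end{gather*}
\item[(iii)] The Newton step of length $1/(1+\delta)$ decreases $f$ by at least
$\omega(\delta)$; in particular, $f(y)-\inf f\ge\omega(\delta)$. If $\delta<1$, then
$f(y)-\inf f\le\omega_*(\delta)$, and the decrement after a full Newton step is at
most $\delta^2/(1-\delta)^2$.
\end{enumerate}
\end{lemma}

The barrier $\phi$ is standard self-concordant, and
$\|\nabla\phi(s)\|_{\phi,s}^*=\sqrt\nu$ by \eqref{eq:homog}. Since
$\|x+\nabla\phi(s)\|_{\phi,s}^*=\|\cP(s^{1/2})x-e\|$, we also have
\begin{equation}\label{eq:dikin}
\|x+\nabla\phi(s)\|_{\phi,s}^*<1\quad\Longrightarrow\quad x\in\interior(\K).
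\end{equation}

\begin{definition}\label{def:sol}
A triple $(x,\lambda,s)$ with $x,s\in\interior(\K)$ is an \emph{$\epsilon$-solution}
if
\[
\A x=b,\quad \A^*\lambda+s=c,\quad \ip xs\le\nu\epsilon,\quad
\|x/\epsilon+\nabla\phi(s)\|_{\phi,s}^*\le\tfrac14 .
\]
\end{definition}

The iterates of \cite{NAL} with barrier parameter $\mu$ satisfy $\ip xs=\nu\mu$, but
in general they violate both linear equations. Thus the criterion $\mu\le\epsilon$ of
\cite{NAL} is the third condition above, and Definition~\ref{def:sol} adds exact
feasibility.

\section{An anchored augmented Lagrangian function}\label{sec:fun}

For $\mu,\rho>0$, the functions introduced in \cite{NAL} are
\begin{align*}
L(x,\lambda,s;\mu,\rho)&=-\rho\ip b\lambda+\rho\mu\phi(s)+\rho\ip x{\A^*\lambda+s-c}
+\tfrac12\|\A^*\lambda+s-c\|^2,\\
\eta(x,\lambda;\mu,\rho)&=\min_{s\in\interior(\K)}L(x,\lambda,s;\mu,\rho).
\end{align*}
Let $s=s(x,\lambda;\mu,\rho)$ be the minimizer, put $u=\rho x+\A^*\lambda-c$, and let
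$z=z(x,\lambda;\mu,\rho)=u+s$. The minimizer is characterized by
\begin{equation}\label{eq:z}
z=-\rho\mu\nabla\phi(s),
\end{equation}
so that $s=\frac12((u^2+4\rho\mu e)^{1/2}-u)$. It is defined and smooth for all
$(x,\lambda)$. By \cite[Theorems~3.6 and~4.3]{NAL},
\begin{equation}\label{eq:deriv}
\nabla_\lambda\eta=\A z-\rho b,\qquad
0\prec\nabla_\lambda^2\eta=\A\cL(z)\cL(z+s)^{-1}\A^*\prec\A\A^*.
\end{equation}

The first phase works with $\rho=1$ on the affine space
$\W=\{(x,\lambda)\mid\A x=b\}$. For $w=(x,\lambda)\in\W$, define
\begin{gather*}
r_\mu(w)=z(x,\lambda;\mu,1)-x=\A^*\lambda+s(x,\lambda;\mu,1)-c,\\
F_\mu(w)=\bigl(-(I-\A^*\A)r_\mu(w),\ \A r_\mu(w)\bigr).
\end{gather*}
The components of $F_\mu$ are the projection of $-\nabla_x\eta$ onto $\ker\A$ and the
gradient $\nabla_\lambda\eta$. We have $\|F_\mu(w)\|=\|r_\mu(w)\|$ by \eqref{eq:norm}.
Comparing \eqref{eq:z} with \eqref{eq:center} shows that $F_\epsilon(w_\epsilon)=0$.

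\begin{lemma}\label{lem:firm}
For $w,w'\in\W$ and $\mu,\mu'>0$,
\[
\ip{F_\mu(w)-F_{\mu'}(w')}{w-w'}\ge\|F_\mu(w)-F_{\mu'}(w')\|^2
-\nu(\sqrt\mu-\sqrt{\mu'})^2 .
\]
\end{lemma}

\begin{proof}
Write $\Delta$ for the difference of a quantity at $(w,\mu)$ and at $(w',\mu')$. Then
$\Delta z=\Delta r+\Delta x$, $\Delta s=\Delta r-\A^*\Delta\lambda$, and
$\A\Delta x=0$. Therefore
\[
\ip{\Delta z}{\Delta s}=\|\Delta r\|^2+\ip{\Delta r}{\Delta x-\A^*\Delta\lambda}
=\|\Delta F\|^2-\ip{\Delta F}{\Delta w}.
\]
By \eqref{eq:z} with $\rho=1$, Lemma~\ref{lem:pair} applies to the left side.
\end{proof}

For the second phase, fix an anchor $\bar w=(\bar x,\bar\lambda)\in\J\times\R^m$ and
put
\begin{align*}
\Phi_{\mu,\rho}(\lambda,s)&=\frac1{\rho\mu}\Bigl(L(\bar x,\lambda,s;\mu,\rho)
+\frac{\rho^2}2\|\lambda-\bar\lambda\|^2\Bigr),\\
\psi_{\mu,\rho}(\lambda)&=\min_s\Phi_{\mu,\rho}(\lambda,s)
=\frac1{\rho\mu}\Bigl(\eta(\bar x,\lambda;\mu,\rho)
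+\frac{\rho^2}2\|\lambda-\bar\lambda\|^2\Bigr).
\end{align*}
We call $\psi_{\mu,\rho}$ the \emph{anchored augmented Lagrangian function}. At
$y=(\lambda,s)$, the local norm of $\Phi_{\mu,\rho}$ in a direction
$h=(h_\lambda,h_s)$ is given by
\begin{equation}\label{eq:hess}
\|h\|_{\Phi_{\mu,\rho},y}^2=\|h_s\|_{\phi,s}^2
+\frac1{\rho\mu}\|\A^*h_\lambda+h_s\|^2+\frac\rho\mu\|h_\lambda\|^2 .
\end{equation}

\begin{lemma}\label{lem:anch}
The functions $\Phi_{\mu,\rho}$ and $\psi_{\mu,\rho}$ are standard self-concordant.
The function $\Phi_{\mu,\rho}$ has a unique minimizer. A point $(\lambda,s)$ is this
minimizer if and only if $x=-\mu\nabla\phi(s)$ satisfies
\begin{equation}\label{eq:opt}
\A^*\lambda+s-c=\rho(x-\bar x),\qquad \A x-b=-\rho(\lambda-\bar\lambda).
\end{equation}
In that case the associated pair $w=(x,\lambda)$ satisfies
\begin{equation}\label{eq:ident}
\ip{x-x_\epsilon}{s-s_\epsilon}=\rho\ip{w-w_\epsilon}{w-\bar w}.
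\end{equation}
\end{lemma}

\begin{proof}
We drop the subscripts. The function $\Phi$ is the sum of $\phi(s)$ and a strongly
convex quadratic in $(\lambda,s)$. So it is standard self-concordant and has a unique
minimizer. Let $s(\lambda)$ minimize $\Phi(\lambda,\cdot)$, and put
$\bar h=(h,Ds(\lambda)h)$ for $h\in\R^m$. Differentiating
$\nabla_s\Phi(\lambda,s(\lambda))=0$ gives $D^2\Phi[\bar h,(0,v)]=0$ for all $v\in\J$.
It follows that $D^2\psi[h,h]=D^2\Phi[\bar h,\bar h]$ and
$D^3\psi[h,h,h]=D^3\Phi[\bar h,\bar h,\bar h]$. Hence $\psi$ is standard
self-concordant on $\R^m$.

The first equation in \eqref{eq:opt} is $\nabla_s\Phi=0$. Given the first, the second
is $\nabla_\lambda\Phi=0$. Finally, \eqref{eq:opt} and \eqref{eq:center} give
\[
s-s_\epsilon=\rho(x-\bar x)-\A^*(\lambda-\lambda_\epsilon),\qquad
\A(x-x_\epsilon)=-\rho(\lambda-\bar\lambda),
\]
and \eqref{eq:ident} follows.
\end{proof}

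The next estimate separates the cost of changing $\mu$ from the cost of changing
$\rho$. Only the former involves the rank.

\begin{lemma}\label{lem:change}
Let $0<\mu_+\le\mu$ and $0<\rho_+\le\rho$, and put $\Phi=\Phi_{\mu,\rho}$ and
$\Phi_+=\Phi_{\mu_+,\rho_+}$. Let $y=(\lambda,s)$ minimize $\Phi$, with associated
pair $w=(x,\lambda)$. Then
\begin{gather}
\|h\|_{\Phi_+,y}\le\sqrt{\frac{\rho\mu}{\rho_+\mu_+}}\,\|h\|_{\Phi,y}
\quad\text{for all }h,\label{eq:normchange}\\
\delta_{\Phi_+}(y)\le\sqrt\nu\,\frac{\mu-\mu_+}{\mu_+}
+\frac{\rho-\rho_+}{\sqrt{\rho_+\mu_+}}\,\|w-\bar w\|.\label{eq:decchange}
\end{gather}
\end{lemma}

\begin{proof}
Comparing the coefficients in \eqref{eq:hess} gives \eqref{eq:normchange}. Subtract
$\mu D\Phi(y)[h]=0$ from $\mu_+D\Phi_+(y)[h]$ and use the first equation in
\eqref{eq:opt}. This yields
\begin{multline*}
\mu_+D\Phi_+(y)[h]=(\mu_+-\mu)\ip{\nabla\phi(s)}{h_s}\\
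+(\rho-\rho_+)\Bigl\{\frac1{\rho_+}\ip{x-\bar x}{\A^*h_\lambda+h_s}
-\ip{\lambda-\bar\lambda}{h_\lambda}\Bigr\}.
\end{multline*}
By \eqref{eq:hess}, $|\ip{\nabla\phi(s)}{h_s}|\le\sqrt\nu\,\|h\|_{\Phi_+,y}$, and the
expression in braces has absolute value at most
\[
\|w-\bar w\|\bigl(\rho_+^{-2}\|\A^*h_\lambda+h_s\|^2+\|h_\lambda\|^2\bigr)^{1/2}
\le\|w-\bar w\|\sqrt{\mu_+/\rho_+}\,\|h\|_{\Phi_+,y}.
\]
Dividing by $\mu_+$ proves \eqref{eq:decchange}.
\end{proof}

\section{An anchored Newton augmented Lagrangian method}\label{sec:alg}

The method takes an estimate $\bar R$ of $R$ and the length $T$ of the first phase as
inputs. Theorem~\ref{thm:main} will specify both. Any starting pair can be projected
onto $\W$ with one solve, and this does not increase $R$.

\begin{algorithm}[H]
\caption{The anchored NAL method for SCP}\label{alg}
\begin{description}
\item[Step 1] Choose $w^{[0]}\in\W$, $\epsilon>0$, $\bar R>0$, and an integer
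$T\ge1$. Set
\[
\mu^{(0)}=\Bigl(\sqrt\epsilon+\frac{\bar R}{\sqrt{\nu T}}\Bigr)^2,\quad
M=\Bigl\lceil200\sqrt\nu\ln\frac{\mu^{(0)}}\epsilon\Bigr\rceil,\quad
\sigma=\Bigl(\frac\epsilon{\mu^{(0)}}\Bigr)^{1/M},
\]
and, for $0\le k\le M-1$,
\begin{equation}\label{eq:sched}
\mu^{(k)}=\sigma^k\mu^{(0)},\qquad
\rho^{(k)}=\nu\bigl(\sqrt{\mu^{(k)}}-\sqrt\epsilon\bigr)^2/\bar R^2 .
\end{equation}

\item[Step 2] For $j=0,\dots,T-2$, compute
\[
w^{[j+1]}=\frac1{j+2}\,w^{[0]}
+\frac{j+1}{j+2}\bigl(w^{[j]}-2F_{\mu^{(0)}}(w^{[j]})\bigr).
\]

\item[Step 3] Write $w^{[T-1]}=(x,\lambda^{(0)})$ and $r=r_{\mu^{(0)}}(w^{[T-1]})$.
Fix the anchor
\[
\bar x=x-(T-1)r,\qquad \bar\lambda=\lambda^{(0)}+T\A r .
\]

\item[Step 4] For $k=1,\dots,M-1$, obtain $\lambda^{(k)}$ from $\lambda^{(k-1)}$ by
one full Newton step for $\psi_{\mu^{(k)},\rho^{(k)}}$.

\item[Step 5] Put $\hat s=s(\bar x,\lambda^{(M-1)};\mu^{(M-1)},\rho^{(M-1)})$. Return
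the solution $(x,\lambda,s)$ of the linear system
\begin{equation}\label{eq:last}
\A x=b,\qquad \A^*\lambda+s=c,\qquad x=\epsilon\nabla^2\phi(\hat s)(2\hat s-s).
\end{equation}
\end{description}
\end{algorithm}

By \eqref{eq:deriv}, the Newton direction in Step~4 solves
\[
\bigl(\A\cL(z)\cL(z+s)^{-1}\A^*+\rho^2I\bigr)\Delta\lambda
=\rho b-\A z-\rho^2(\lambda-\bar\lambda).
\]
This is the system of \cite{NAL} with a proximal term added. System \eqref{eq:last}
reduces to one solve with the positive definite SCM $\A\nabla^2\phi(\hat s)\A^*$.
Every step is therefore well defined, even when $\bar R<R$. Steps~2 and~3 use $T$
solves with the single matrix $\A\A^*$, and Steps~4 and~5 use $M$ solves. The total is
$T+M$ iterations.

We abbreviate $\Phi_k=\Phi_{\mu^{(k)},\rho^{(k)}}$ and
$\psi_k=\psi_{\mu^{(k)},\rho^{(k)}}$. Note that $\rho^{(0)}=1/T$. The outcome of the
first phase is as follows.

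\begin{theorem}\label{thm:phase1}
The point $\lambda^{(0)}$ minimizes $\psi_0$. If $\bar R\ge R$, then
$\|\bar w-w_\epsilon\|\le5\bar R$.
\end{theorem}

\begin{proof}
With $x$ and $r$ as in Step~3, let $s$ and $z$ be evaluated at
$(x,\lambda^{(0)};\mu^{(0)},1)$. Then $z=x+r=-\mu^{(0)}\nabla\phi(s)$, and
\[
\A^*\lambda^{(0)}+s-c=r=(z-\bar x)/T,\qquad
\A z-b=\A r=-(\lambda^{(0)}-\bar\lambda)/T .
\]
These are the equations \eqref{eq:opt} for $\rho=1/T$. Hence $(\lambda^{(0)},s)$
minimizes $\Phi_0$, and $\lambda^{(0)}$ minimizes $\psi_0$.

Now let $\bar R\ge R$. All $w^{[j]}$ lie in $\W$. Put $F_j=F_{\mu^{(0)}}(w^{[j]})$ and
$d_j=w^{[j]}-w^{[0]}$. Step~2 reads $(j+2)d_{j+1}=(j+1)(d_j-2F_j)$, so that
\[
d_{j+1}-d_j=-\frac{d_{j+1}}{j+1}-2F_j=-\frac{d_j+2(j+1)F_j}{j+2}.
\]
Lemma~\ref{lem:firm} gives $\ip{F_{j+1}-F_j}{d_{j+1}-d_j}\ge\|F_{j+1}-F_j\|^2$. Insert
the first expression for $d_{j+1}-d_j$ in the product with $F_{j+1}$, and the second
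in the product with $F_j$. The terms $\ip{F_{j+1}}{F_j}$ cancel, leaving
\[
\|F_{j+1}\|^2+\frac{\ip{F_{j+1}}{d_{j+1}}}{j+1}
\le\frac{j\|F_j\|^2+\ip{F_j}{d_j}}{j+2}.
\]
Since $d_0=0$, induction shows that
\begin{equation}\label{eq:pot}
j\|F_j\|^2+\ip{F_j}{d_j}\le0\qquad(0\le j\le T-1).
\end{equation}
Next apply Lemma~\ref{lem:firm} with $(w',\mu')=(w_\epsilon,\epsilon)$. By the choice
of $\mu^{(0)}$,
\begin{equation}\label{eq:cmp}
\ip{F_j}{w^{[j]}-w_\epsilon}\ge\|F_j\|^2-\bar R^2/T .
\end{equation}
For $j=T-1$ we have $\|F_j\|=\|r\|$, so \eqref{eq:pot} and \eqref{eq:cmp} imply
$T\|r\|^2\le\bar R\|r\|+\bar R^2/T$. Thus $T\|r\|\le2\bar R$, and
\[
\|\bar w-w^{[T-1]}\|\le\sqrt2\,T\|r\|\le2\sqrt2\,\bar R .
\]
By \eqref{eq:cmp} again,
$\|w^{[j]}-2F_j-w_\epsilon\|^2\le\|w^{[j]}-w_\epsilon\|^2+4\bar R^2/T$. Convexity of
the squared norm gives
\[
\|w^{[j+1]}-w_\epsilon\|^2\le\frac{\bar R^2}{j+2}
+\frac{j+1}{j+2}\Bigl(\|w^{[j]}-w_\epsilon\|^2+\frac{4\bar R^2}T\Bigr).
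\]
By induction, $\|w^{[j]}-w_\epsilon\|^2\le(1+2j/T)\bar R^2\le3\bar R^2$. The claim
follows because $2\sqrt2+\sqrt3<5$.
\end{proof}

\section{Complexity analysis}\label{sec:comp}

We show first that Step~4 stays close to the minimizers of the functions $\Phi_k$, and
then that Step~5 returns an $\epsilon$-solution. The numerical constants are not
optimized.

Put $\tau=0.0051$. Since $\ln(1/\sigma)\le1/(200\sqrt\nu)$ and $\nu\ge1$, convexity of
the exponential function gives
\begin{equation}\label{eq:sigma}
\sqrt\nu\,(\sigma^{-1}-1)\le\exp(1/200)-1\le\tau,\qquad
\sqrt\nu\,(\sigma^{-1/2}-1)\le\tau/2 .
\end{equation}
Let $y_*^{(k)}$ be the minimizer of $\Phi_k$, and put
\[
y^{(k)}=\bigl(\lambda^{(k)},\,s(\bar x,\lambda^{(k)};\mu^{(k)},\rho^{(k)})\bigr).
\]
Then $\Phi_k(y^{(k)})=\psi_k(\lambda^{(k)})$ and $\min\Phi_k=\min\psi_k$.

\begin{lemma}\label{lem:step}
Let $\bar R\ge R$, $0\le k\le M-2$, and $y=y_*^{(k)}$. Then
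$\delta_{\Phi_{k+1}}(y)\le0.052$, and
$\|h\|_{\Phi_{k+1},y}\le2.01\,\|h\|_{\Phi_k,y}$ for all $h$.
\end{lemma}

\begin{proof}
Write $(\mu,\rho)$ and $(\mu_+,\rho_+)$ for the parameters with indices $k$ and $k+1$,
and let $w$ be the pair associated with $y$. By \eqref{eq:ident},
Lemma~\ref{lem:pair}, and \eqref{eq:sched}, we have
$\ip{w-w_\epsilon}{w-\bar w}\le\bar R^2$. Theorem~\ref{thm:phase1} then gives
$\|w-\bar w\|^2\le5\bar R\|w-\bar w\|+\bar R^2$, and hence $\|w-\bar w\|\le6\bar R$.

Since $k+1\le M-1$, we have $\epsilon\le\sigma\mu_+$. Therefore
\[
\sqrt{\frac\rho{\rho_+}}=1+\frac{\sqrt\mu-\sqrt{\mu_+}}{\sqrt{\mu_+}-\sqrt\epsilon}
\le1+\frac{\sigma^{-1/2}-1}{1-\sigma^{1/2}}=1+\sigma^{-1/2}\le2.003 .
\]
As $\sqrt{\mu/\mu_+}=\sigma^{-1/2}\le1.003$, the norm estimate follows from
\eqref{eq:normchange}. Moreover, by \eqref{eq:sched} and \eqref{eq:sigma},
\[
\frac{\rho-\rho_+}{\sqrt{\rho_+\mu_+}}
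=\Bigl(1+\sqrt{\frac\rho{\rho_+}}\Bigr)\frac{\sqrt\nu\,(\sigma^{-1/2}-1)}{\bar R}
\le\frac{3.003\,\tau}{2\bar R}.
\]
Now \eqref{eq:decchange} yields $\delta_{\Phi_{k+1}}(y)\le\tau+9.01\tau\le0.052$.
\end{proof}

\begin{lemma}\label{lem:track}
If $\bar R\ge R$, then $\|y^{(k)}-y_*^{(k)}\|_{\Phi_k,y_*^{(k)}}\le0.03$ for
$0\le k\le M-1$.
\end{lemma}

\begin{proof}
For $k=0$ the distance is zero by Theorem~\ref{thm:phase1}. Assume the claim for some
$k\le M-2$, and put
\[
y=y_*^{(k)},\qquad a=\|y^{(k)}-y\|_{\Phi_{k+1},y},\qquad\delta=\delta_{\Phi_{k+1}}(y).
\]
Lemma~\ref{lem:step} gives $a+\delta\le0.0603+0.052<0.12$. By
Lemma~\ref{lem:sc}(ii) and (iii), and by the power series of $\omega_*$,
\begin{align*}
\psi_{k+1}(\lambda^{(k)})-\min\psi_{k+1}
&\le\bigl(\Phi_{k+1}(y^{(k)})-\Phi_{k+1}(y)\bigr)
+\bigl(\Phi_{k+1}(y)-\min\Phi_{k+1}\bigr)\\
&\le\delta a+\omega_*(a)+\omega_*(\delta)\le\omega_*(a+\delta).
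\end{align*}
We have $\omega_*(0.12)<0.008<\omega(0.14)$. So Lemma~\ref{lem:sc}(iii), applied to
$\psi_{k+1}$, shows that $\delta_{\psi_{k+1}}(\lambda^{(k)})\le0.14$. After the Newton
step the decrement is at most $(0.14/0.86)^2<0.027$. Consequently,
\[
\Phi_{k+1}(y^{(k+1)})-\min\Phi_{k+1}\le\omega_*(0.027)<0.0004<\omega(0.03).
\]
Lemma~\ref{lem:sc}(i), applied at the minimizer of $\Phi_{k+1}$, completes the
induction.
\end{proof}

\begin{proposition}\label{prop:correct}
If $\bar R\ge R$, then Algorithm~\ref{alg} returns an $\epsilon$-solution, for every
choice of $T\ge1$.
\end{proposition}

\begin{proof}
Let $\mu=\mu^{(M-1)}=\epsilon/\sigma$ and $\rho=\rho^{(M-1)}$. By \eqref{eq:sched} and
\eqref{eq:sigma},
\[
\sqrt\nu\,(\mu-\epsilon)\le\epsilon\tau,\qquad \rho\bar R^2\le\epsilon\tau^2/4 .
\]
Write $y_*^{(M-1)}=(\lambda_*,s_*)$, let $w_*=(x_*,\lambda_*)$ be the associated pair,
and put $\beta=\|s_\epsilon-s_*\|_{\phi,s_*}$. Completing the square gives
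$\ip{w_*-w_\epsilon}{w_*-\bar w}\ge-\frac14\|\bar w-w_\epsilon\|^2$. Hence, by
\eqref{eq:ident} and Theorem~\ref{thm:phase1},
\[
-\ip{x_*-x_\epsilon}{s_*-s_\epsilon}\le\tfrac{25}4\rho\bar R^2\le2\epsilon\tau^2 .
\]
The left side equals
\[
\epsilon\ip{\nabla\phi(s_*)-\nabla\phi(s_\epsilon)}{s_*-s_\epsilon}
+(\mu-\epsilon)\ip{\nabla\phi(s_*)}{s_*-s_\epsilon},
\]
which is at least $\epsilon\beta^2/(1+\beta)-\epsilon\tau\beta$ by
Lemma~\ref{lem:sc}(i). If $\beta\ge0.02$, we would obtain
$0.019<\beta/(1+\beta)\le\tau+2\tau^2/\beta<0.008$. So $\beta<0.02$.
Lemma~\ref{lem:track} and \eqref{eq:hess} give $\|\hat s-s_*\|_{\phi,s_*}\le0.03$.
By Lemma~\ref{lem:sc}(ii),
\[
\|s_\epsilon-\hat s\|_{\phi,\hat s}\le0.05/0.97<0.06 .
\]

Let $(x,\lambda,s)$ be the output and $H=\nabla^2\phi(\hat s)$. By \eqref{eq:homog},
the last equation in \eqref{eq:last} is
\begin{equation}\label{eq:lin}
x/\epsilon=-\nabla\phi(\hat s)-H(s-\hat s).
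\end{equation}
Since $x_\epsilon/\epsilon=-\nabla\phi(s_\epsilon)$, it follows that
\[
(x-x_\epsilon)/\epsilon+H(s-s_\epsilon)
=\nabla\phi(s_\epsilon)-\nabla\phi(\hat s)-H(s_\epsilon-\hat s).
\]
Take the inner product with $s-s_\epsilon$. The first term vanishes, because
$x-x_\epsilon\in\ker\A$ and $s-s_\epsilon$ lies in the range of $\A^*$.
Lemma~\ref{lem:sc}(ii) then gives
$\|s-s_\epsilon\|_{\phi,\hat s}\le0.06^2/0.94<0.01$. Thus
$t:=\|s-\hat s\|_{\phi,\hat s}<0.07$, and $s\in\interior(\K)$. By \eqref{eq:lin} and
Lemma~\ref{lem:sc}(ii),
\[
\|x/\epsilon+\nabla\phi(s)\|_{\phi,s}^*\le t^2/(1-t)^2<\tfrac14 ,
\]
so $x\in\interior(\K)$ by \eqref{eq:dikin}. Finally, with $d=s-\hat s$,
\[
\ip xs=\epsilon\ip{H(\hat s-d)}{\hat s+d}=\epsilon(\nu-t^2)\le\nu\epsilon .\qedhere
\]
\end{proof}

It remains to balance the two phases. For $a\ge0$, put
\[
B(a)=\sqrt\nu\,\ln\Bigl(1+\frac{(a^2/\epsilon)^{1/3}}{\sqrt\nu}\Bigr).
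\]
This is an increasing bijection of $[0,\infty)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $w^{[0]}\in\W$, $\epsilon>0$, and $R=\|w^{[0]}-w_\epsilon\|$. In
Algorithm~\ref{alg}, take
$T=\lceil\min\{(\bar R^2/\epsilon)^{1/3},\sqrt\nu\}\rceil$.
\begin{enumerate}
\item[(i)] The algorithm performs at most $2+602B(\bar R)$ iterations. If
$\bar R\ge R$, it returns an $\epsilon$-solution.
\item[(ii)] Run the algorithm from $w^{[0]}$ with $\bar R=B^{-1}(2^i)$ for
$i=0,1,\dots$, until the output satisfies Definition~\ref{def:sol}. The total number
of iterations is
\[
\cO\Bigl(1+\sqrt\nu\,\ln\Bigl(1+\frac{(R^2/\epsilon)^{1/3}}{\sqrt\nu}\Bigr)\Bigr),
\]
and in particular $\cO(1+(R^2/\epsilon)^{1/3})$. The implied constants are absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t=(\bar R^2/\epsilon)^{1/3}/\sqrt\nu$, so that $B(\bar R)=\sqrt\nu\ln(1+t)$ and
$T=\lceil\sqrt\nu\min\{t,1\}\rceil$. Since $\min\{t,1\}\le2\ln(1+t)$, we have
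$T\le1+2B(\bar R)$. Moreover,
\[
\sqrt{\frac{\mu^{(0)}}\epsilon}=1+\frac{\bar R}{\sqrt{\nu T\epsilon}}
\le1+\max\{t,t^{3/2}\}\le(1+t)^{3/2},
\]
so $M\le1+600B(\bar R)$. Together with Proposition~\ref{prop:correct}, this proves
(i).

In (ii), run $i$ takes at most $604\cdot2^i$ iterations, and testing its output needs
no SCM. The process stops no later than the first $i$ with $2^i\ge B(R)$. For this
index, $2^i\le\max\{1,2B(R)\}$. The total is therefore at most
$1208\max\{1,2B(R)\}$. Finally, $\ln(1+t)\le t$ gives $B(R)\le(R^2/\epsilon)^{1/3}$.
\end{proof}

\begin{remark}
The starting point $w^{[0]}=(\A^*b,\A c)$ satisfies
$R^2\le\|x_\epsilon\|^2+\|s_\epsilon\|^2$. Suppose that the eigenvalues of
$x_\epsilon$ and $s_\epsilon$ are bounded in mean square, so that $R^2=\cO(\nu)$. Then
$\cO(1+(\nu/\epsilon)^{1/3})$ iterations suffice, which is $o(\sqrt\nu)$ when
$\epsilon\sqrt\nu\to\infty$.

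When the barrier problem itself is the goal, as in log-determinant optimization
\cite{WST}, this gain persists at high accuracy. At an $\epsilon$-solution, the
function $-\ip b\lambda/\epsilon+\phi(c-\A^*\lambda)$ has gradient
$-\A(x/\epsilon+\nabla\phi(s))$, and hence decrement at most $1/4$. Newton's method
converges quadratically from there. For $\epsilon=1$ and $R^2=\cO(\nu)$, the objective
error falls below a small $\gamma>0$ after $\cO(\nu^{1/3}+\ln\ln(1/\gamma))$
iterations in all.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses the barrier only through its
self-concordance, \eqref{eq:homog}, and \eqref{eq:dikin}. These properties hold for
every $\nu$-logarithmically homogeneous self-concordant barrier of the dual of a
proper cone $\K$ \cite{NN}. The theorem therefore extends to such cones, with
$s\in\K^*$, provided that $s(x,\lambda;\mu,\rho)$ can be evaluated. Symmetry is what
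supplies this minimizer in closed form.
\end{remark}

Part of the improvement over \cite{NAL} is available without changing the algorithm.

\begin{proposition}\label{prop:orig}
Fix a problem, a starting point, and the parameters of the NAL method
\cite[Algorithms~1 and~2]{NAL}, with $\rho_{\min}>0$ and $\kappa=1/4$. As
$\epsilon\downarrow0$, this method reduces its barrier parameter to $\epsilon$ within
$\cO(\epsilon^{-1/2}\ln(1/\epsilon))$ Newton steps.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Worst-case instances}\label{sec:lower}

We now show that the exponent $1/3$ cannot be lowered by a different use of the same
operations. It is enough to consider LP, where $\J=\R^\nu$ with the componentwise
product. A subalgebra of $\R^\nu$ that contains $e$ consists of the vectors that are
constant on each cell of some partition of the coordinates. It is therefore closed
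under every function applied componentwise.

\begin{definition}\label{def:class}
Let $\J_0$ be the subalgebra generated by $e$, $c$, and $\A^*b$. In iteration $k+1$,
an \emph{SCM method} chooses $d,h\in\J_k$ such that $\A\Diag(d)\A^*$ is nonsingular,
and solves
\begin{equation}\label{eq:scm}
\A\Diag(d)\A^*y=\A h .
\end{equation}
Then $\J_{k+1}$ is the subalgebra generated by $\J_k$ and $\A^*y$. The primal output
after $k$ iterations may be any element of $\J_k$.
\end{definition}

Scalars are unrestricted, so all parameter rules and line searches are allowed. When
started with $x$, $s$, and $\A^*\lambda$ in $\J_0$, the following are SCM methods:
Algorithm~\ref{alg}, the NAL method, the smoothing Newton iteration of \cite{PFSNM},
and the usual logarithmic barrier IPMs. Methods that inspect individual columns of
$\A$ or use random vectors, such as that of \cite{LS}, are not covered.

Lower bounds in terms of the dimension for particular IPMs appear in \cite{TY,MT}. Our
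construction adapts the chain argument for first-order methods
\cite[Section~2.1.2]{Nes}. The partitions that it preserves are of the kind studied
for LP in \cite{GKMS}.

\begin{theorem}\label{thm:lower}
Let $1000\le\bar R^2/\epsilon\le\nu^{3/2}$ and
$N=\lfloor\frac15(\bar R^2/\epsilon)^{1/3}\rfloor$. There is an LP in $\nu$ variables,
satisfying the standing assumptions and \eqref{eq:norm}, with the following
properties.
\begin{enumerate}
\item[(i)] The starting point $w^{[0]}=(\A^*b,0)$ has $R\le\bar R$.
\item[(ii)] For every SCM method, each $x\in\J_{N-2}$ with $x\ge0$ satisfies
$\|\A x-b\|\ge\frac13\sqrt{N\epsilon}$.
\end{enumerate}
In particular, every SCM method needs at least $N-1$ iterations to find an
$\epsilon$-solution.
\end{theorem}

\begin{proof}
Multiplying $b$ and $c$ by $\sqrt\epsilon$ turns the $1$-center, multiplied by
$\sqrt\epsilon$, into the $\epsilon$-center. So we may assume that $\epsilon=1$. Note
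that $N\ge2$ and $2N^2<\nu$.

\emph{The matrix.} Put $n=2N+2$ and $\alpha=\sqrt{1-2/n}$, so that
$\alpha^{-2N}=(1+1/N)^N<3$. Divide the coordinates into blocks $0,\dots,N$. Blocks
$1,\dots,N-1$ have $n$ coordinates each, block $N$ has two, and block $0$ has the
remaining $\nu-2N^2$. Let $e_i$ be the indicator vector of block $i$. For $i\ge1$, let
$u_i$ and $v_i$ be two distinct coordinate vectors in block $i$. Define
\[
q_i=u_i-v_i\quad(1\le i\le N),\qquad
p_i=u_i+v_i-\tfrac2ne_i\quad(1\le i<N).
\]
All the vectors $e_i,q_i,p_i$ are mutually orthogonal, with $\|q_i\|^2=2$ and
$\|p_i\|^2=2\alpha^2$. Put $g_1=q_1$ and $g_i=q_i-p_{i-1}/\alpha$ for $2\le i\le N$.
The rows of $\A$ are $e_0,\dots,e_N,g_1,\dots,g_N$, scaled to unit length. Then
\eqref{eq:norm} holds.

\emph{The center.} Let $t_N=2N$, and define $t_i>0$ for $1\le i<N$ by
$\sqrt{t_i^2+4}=2+t_{i+1}/\alpha$. Then
$t_{i+1}/\alpha\le t_i\le t_{i+1}/\alpha+2$. The numbers
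$\theta_i=\frac12(t_i+\sqrt{t_i^2+4})$ lie in $[t_i,t_i+1]$, and hence
\begin{equation}\label{eq:theta}
2N\alpha^{i-N}\le\theta_i\le4N\alpha^{-N}.
\end{equation}
Let $x^*$ have the entry $\theta_i$ at $u_i$, the entry $1/\theta_i$ at $v_i$, and all
other entries equal to $1$. Put $s^*=(x^*)^{-1}$, $b=\A x^*$, and $c=e$. We have
$\theta_i-1/\theta_i=t_i$, $\theta_i+1/\theta_i=\sqrt{t_i^2+4}$, and $u_N+v_N=e_N$.
Therefore, modulo the span of $e_0,\dots,e_N$,
\[
x^*\equiv\sum_{i=1}^N\frac{t_i}2q_i+\sum_{i=1}^{N-1}\frac{t_{i+1}}{2\alpha}p_i,\qquad
s^*\equiv-\sum_{i=1}^N\frac{t_i}2q_i+\sum_{i=1}^{N-1}\frac{t_{i+1}}{2\alpha}p_i
=-\sum_{i=1}^N\frac{t_i}2g_i .
\]
Thus $c-s^*$ lies in the range of $\A^*$. Both problems are strictly feasible, and
$(x^*,\A(e-s^*),s^*)$ is the $1$-center. The vector $\A^*b$ is the projection of $x^*$
onto a subspace that contains $e$. So \eqref{eq:theta} gives
\[
R^2\le\|x^*-e\|^2+\|s^*-e\|^2\le2\sum_{i=1}^N\theta_i^2\le96N^3\le\bar R^2 ,
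\]
which is (i).

\emph{Progress of an SCM method.} Let $\V_k$ be the subalgebra of vectors that are
constant on each of the blocks $k+1,\dots,N$. We claim that $\J_k\subseteq\V_{k+1}$
for $0\le k\le N-2$. The formula for $x^*$ gives $\ip{g_i}{x^*}=t_i-t_i=0$ for
$i\ge2$. Hence $\A^*b\in\V_1$, and the claim holds for $k=0$.

Suppose that $d,h\in\V_{k+1}$, and let $i\ge k+3$. Both vectors are constant on block
$i-1$ and on block $i$. So $\ip{g_i}h=0$, and $d\circ g_i$ is a linear combination of
$q_i$ and $p_{i-1}$. This combination is orthogonal to every row of $\A$ other than
$g_i$. The equation of \eqref{eq:scm} that belongs to $g_i$ therefore involves only
the corresponding entry of $y$, and its right side is zero. That entry vanishes,
because the matrix is nonsingular. All remaining rows lie in $\V_{k+2}$. Hence
$\A^*y\in\V_{k+2}$, which proves the claim.

\emph{The residual.} The range of $\A^*$ contains
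\[
\zeta=\sum_{i=1}^N\alpha^ig_i-\frac2n\sum_{i=1}^{N-1}\alpha^ie_i
=\alpha^Nq_N-2\sum_{i=1}^{N-1}\alpha^iv_i ,
\]
and $\|\zeta\|\le2\sqrt N$. Let $x\in\J_{N-2}\subseteq\V_{N-1}$ with $x\ge0$. Then
$\ip{q_N}x=0$, so $\ip\zeta x\le0$. On the other hand, by \eqref{eq:theta},
\[
\ip\zeta{x^*}=2N\alpha^N-2\sum_{i=1}^{N-1}\alpha^i/\theta_i\ge(2N-1)\alpha^N .
\]
Since $\alpha^N>1/2$ and $N\ge2$, we conclude that
\[
\|\A x-b\|\ge\frac{\ip\zeta{x^*-x}}{\|\zeta\|}\ge\frac{2N-1}{4\sqrt N}
\ge\frac{\sqrt N}3 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

Anchoring the augmented Lagrangian function of \cite{NAL} gives a method that finds a
strictly feasible, well-centered pair in $\cO(1+(R^2/\epsilon)^{1/3})$ iterations on
every symmetric cone. The same method has the interior-point order at high accuracy.
For $R^2/\epsilon\le\nu^{3/2}$, its iteration count is optimal among SCM methods up to
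a constant factor. Because the penalty parameter is not bounded below independently of
$\epsilon$, we do not claim the $\cO(1/\mu)$ condition number estimate of \cite{NAL}
for the SCMs of the second phase. The constants in our analysis are large, and the
method has not been tested numerically.

\appendix
\section{Proof of Proposition~\ref{prop:orig}}\label{app}

In this appendix, superscripts refer to the method of \cite{NAL}, which we recall.
Its parameters satisfy $\mu^{(k+1)}=\sigma\mu^{(k)}$ with a fixed $\sigma\in(0,1)$,
and $\rho^{(k+1)}=\max\{\rho^{(k)}/2,\rho_{\min}\}$. Write $\mu=\mu^{(k)}$ and
$\rho=\rho^{(k)}$. Outer iteration $k$ applies Newton's method, starting at
$\lambda^{(k)}$, to
\[
f=\eta(x^{(k)},\cdot\,;\mu,\rho)/(\rho\mu).
\]
This function is standard self-concordant, by the partial minimization argument in
Lemma~\ref{lem:anch}. With $\delta=\delta_f(\lambda)$, the step length is
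$1/(1+\delta)$ if $\delta\ge2-\sqrt3$, and $1$ otherwise. The inner loop stops when
$\delta\le\min\{1/4,(\sqrt{\rho\mu}\,\|\lambda\|)^{-1}\}$, or, for $k=0$, when
$\delta\le1/4$. Its last point is $\lambda^{(k+1)}$, and
$x^{(k+1)}=z(x^{(k)},\lambda^{(k+1)};\mu,\rho)/\rho$. The normalization
\eqref{eq:norm} leaves the Newton steps unchanged. It alters the norm in the stopping
test by a bounded factor, which does not affect the argument.

\begin{proof}
Below, $C$ denotes positive constants that do not depend on $k$ or $\epsilon$.

\emph{Coercivity.} Let $\tilde x\in\interior(\K)$ and $r=\A^*\lambda+s-c$. Insert
$\frac12\|r\|^2\ge\rho\ip{\tilde x-x}r-\frac{\rho^2}2\|\tilde x-x\|^2$ in $L$ and
minimize over $s$. This gives
\[
\frac{\eta(x,\lambda;\mu,\rho)}\rho\ge\ip{\A\tilde x-b}\lambda-\ip c{\tilde x}
-\mu\phi(\tilde x)+\nu\mu(1-\ln\mu)-\frac\rho2\|\tilde x-x\|^2 .
\]
Let $\tilde x$ range over a closed ball of radius $a>0$ in $\interior(\K)$ that is
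centered at a feasible point of $(\mathrm P)$. Using also
$\eta\le L(x,\lambda,e;\mu,\rho)$, we obtain
\begin{equation}\label{eq:coer}
a\|\lambda\|-C(1+\|x\|^2)\le\frac{\eta(x,\lambda;\mu,\rho)}\rho
\le C(1+\|x\|^2+\|\lambda\|^2).
\end{equation}
In particular, $f$ has a minimizer $\lambda_+$.

\emph{Boundedness.} Let $s_+$ and $\rho x_+$ be the values of $s$ and $z$ at
$(x^{(k)},\lambda_+;\mu,\rho)$. Then $x_+,s_+\in\K$, and
\[
\A x_+=b,\qquad\ip{x_+}{s_+}=\nu\mu,\qquad\A^*\lambda_++s_+-c=\rho(x_+-x^{(k)}).
\]
For a primal-dual optimal solution $(x^\star,\lambda^\star,s^\star)$ of
\eqref{eq:scp}, it follows that
\[
\rho\ip{x_+-x^\star}{x_+-x^{(k)}}=\ip{x_+-x^\star}{s_+-s^\star}\le\nu\mu .
\]
Hence $\|x_+-x^\star\|\le\|x^{(k)}-x^\star\|+\sqrt{\nu\mu/\rho}$. As a function of
$(\lambda,s)$, $L$ is the sum of a convex function and $\frac12\|r\|^2$, and
$z=\rho x^{(k)}+r$. The stopping test and Lemma~\ref{lem:sc}(iii) therefore give
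\[
\tfrac12\rho^2\|x^{(k+1)}-x_+\|^2\le\rho\mu\bigl(f(\lambda^{(k+1)})-\min f\bigr)
\le\rho\mu\,\omega_*(1/4).
\]
Since $\sum_k\sqrt{\mu^{(k)}}<\infty$, the sequence $x^{(k)}$ is bounded.

Now \eqref{eq:coer} gives $\mu\min f\le\mu f(0)\le C$, and so
$\mu f(\lambda^{(k+1)})\le C$. By \eqref{eq:coer}, the points $\lambda_+$ and
$\lambda^{(k+1)}$ are bounded uniformly in $k$. Consequently
$\mu f(\lambda^{(k)})\le C$. No inner step increases $f$: this follows from
Lemma~\ref{lem:sc}(iii) for a damped step, and from Lemma~\ref{lem:sc}(ii) and
$\omega_*(\delta)\le\delta^2$ for a full step. Thus all inner iterates $\lambda$ are
uniformly bounded, and $\Delta:=f(\lambda)-\min f\le C/\mu$.

\emph{The number of steps.} By \eqref{eq:deriv}, $\nabla^2f\prec I/(\rho\mu)$, so
$\|\nabla f(\lambda)\|\le\delta/\sqrt{\rho\mu}$. Convexity gives
\[
\Delta\le\|\nabla f(\lambda)\|\,\|\lambda-\lambda_+\|\le C\delta/\sqrt\mu .
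\]
A damped step is taken only when $\delta>1/4$, and then $\Delta\ge\omega(1/4)$. It
decreases $\Delta$ by at least $\omega(\delta)\ge\delta/10\ge\sqrt\mu\,\Delta/(10C)$.
Hence there are $\cO(\mu^{-1/2}\ln(2+1/\mu))$ damped steps in outer iteration $k$.
Once $\delta<2-\sqrt3$, every step at least halves $\delta$. The stopping threshold is
bounded below by a positive constant, so only $\cO(1)$ full steps follow. Summing over
the geometric sequence of values $\mu^{(k)}\ge\sigma\epsilon$ proves the proposition.
\end{proof}

\end{document}
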